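# Patience, Precision, and Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelly, Genin, and Lin (2016) show that the straightest route to the truth belongs to methods that favor simple answers and wait for the data to decide among them. Practical search algorithms never survey the answers. They test a few of finitely many constraints, each chosen in light of earlier results. Can such an algorithm be straightened just by waiting, and how long must it wait? Say that it has *patience* $\kappa$ if it reports only when its test results are jointly possible and each quantity it examined is either above a threshold $t$ or below $t^\kappa$. I prove three things. (1) If the worlds form a compact semialgebraic set and the quantities are continuous and semialgebraic, then some finite patience makes every correct algorithm reversal-optimal. (2) Without compactness, if the quantities are ratios of integer polynomials of degree at most $D$ in $d$ parameters, then for integer $\kappa\ge2$ and sufficiently small thresholds there are at most $d+d\log_\kappa(64D\log_2 2D)$ reversals, however many tests are available. (3) When $d\ge 2$ and $\kappa,D$ are powers of two, $d+\lfloor(d-1)\log_\kappa D\rfloor$ reversals can occur. For faithful Gaussian networks with $n$ variables and $e$ edges, every correct algorithm that tests partial correlations becomes cycle-free. It reverses $O(e\log n)$ times at any fixed patience above 1, and at most $e$ times, which is optimal, when patience is large and thresholds are small. These guarantees hold for random samples with any prescribed confidence, and require no additional tests.

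## 1 Introduction

Advice to be patient invites the question: for how long? Kelly, Genin, and Lin (2016), henceforth KGL, give a qualitative answer. In a natural problem, a convergent method avoids all needless reversals of opinion exactly when it waits for information to settle every conflict among the simplest answers. Their argument is addressed to the causal search algorithms of Spirtes, Glymour, and Scheines (2000), whose bias toward simplicity it is meant to explain.

But those algorithms are not in a position to take the advice. To know that no equally simple rival remains, one must somehow attend to the rivals. The PC algorithm is useful because it does not. It tests some constraints and deduces the rest.

The tension has been noticed. Schulte, Luo, and Greiner (2010) show that $\binom n2$ mind changes are necessary and sufficient for learning a network on $n$ variables from its dependencies, and that the fastest mind-change-optimal learner faces an NP-hard task. Kelly and Mayo-Wilson (2010) observe in simulations that PC incurs extra retractions, and trace them to its shortcuts. The remedy they point to is more testing, as in the conservative algorithm of Ramsey, Zhang, and Spirtes (2006). The general constructions of straight methods (KGL; Genin and Kelly 2019) work from an ordering of all the answers.

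This paper examines a different remedy. Leave the algorithm alone, and decline to believe it until the quantities it treats as zero are *much* smaller than the quantities it treats as nonzero. That policy mentions neither simplicity nor the rival answers. Nevertheless, in compact semialgebraic problems, enough of it secures reversal-optimality in KGL's sense (Section 4). In algebraic problems that are not compact, it bounds the number of reversals by the number of free parameters in the truth, plus an excess inversely proportional to the logarithm of one's patience. The excess is determined almost exactly (Section 5), and the bound applies to Gaussian causal discovery (Section 6). To my knowledge, no comparable bound for arbitrary search algorithms has been given before.

The reason for the bound is short. Each reversal is caused by a quantity that was taken for zero and turned out not to be. Patience ensures that each such quantity is of a far smaller order of magnitude than the last. And a few parameters cannot generate many widely separated orders of magnitude.

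## 2 Problems and Straight Convergence

The framework is that of KGL, specialized to inexact measurement. Let $W$ be a set of worlds and $\mathcal F$ a finite set of real-valued functions on $W$, called *quantities*. An *information state* is a nonempty set of worlds obtained by confining some of the quantities to open intervals with rational or infinite endpoints. Information states generate a topology on $W$. A *question* $\mathcal Q$ is here a finite partition of $W$ into *answers*. Together, these make up a *problem*.

A *method* $\lambda$ assigns a disjunction of answers to each information state. It is a *solution* iff each world $w$ lies in a *locking* state $E$: one such that $\lambda(F)$ is the answer true in $w$ whenever $w\in F\subseteq E$.

A *reversal sequence* is a sequence $(A_0,\dots,A_r)$ of nonempty disjunctions of answers, each disjoint from the next. It has $r$ *reversals*, and it is a *cycle* iff $r>0$ and $A_r\subseteq A_0$. Method $\lambda$ *performs* the sequence in $w$ iff $A_i=\lambda(E_i)$ for some states $E_0\supseteq\dots\supseteq E_r$ containing $w$. The sequence is *forcible* iff every solution performs a sequence that entails it, term by term. A solution is *reversal-optimal* iff it performs only forcible sequences, and *cycle-free* iff it performs no cycle.

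A finite question is *natural* iff each answer is locally closed and the closure of each answer is a union of answers. Then $A$ is *simpler* than $B$ iff $A\subseteq\overline B\setminus B$. For natural problems, KGL prove that cycle-free solutions obey Ockham's razor, and that the reversal-optimal solutions are those that never rule out a simplest answer compatible with the data (their propositions 11 and 14).

The *pattern question* asks exactly which quantities vanish. Which coefficients of a polynomial law of bounded degree are zero? Which partial correlations are zero?

## 3 Algorithms and Patience

An *algorithm* $T$ is a finite binary decision tree, each of whose internal nodes asks whether some quantity is zero. For a branch $b$, let $Z_b$ be the set of quantities declared zero along $b$, and let $N_b$ be the set declared nonzero. The *cell* of $b$ is

$$C_b=\{w: f(w)=0\text{ for all }f\in Z_b,\text{ and }f(w)\ne0\text{ for all }f\in N_b\}.$$

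Each world lies in just one cell, that of its *true branch*. Call $b$ *live* iff $C_b\neq\varnothing$. Say that $T$ is *correct* iff the cell of each live branch $b$ is included in a single answer $A_b$, which $T$ then returns. So correctness demands only that $T$ succeed when told the truth about every test. The algorithm may choose its tests as perversely as you like.

Fix a *patience* $\kappa\ge1$ and a *ceiling* $\tau\in(0,\tfrac12]$. For $0<t\le\tau$, say that $b$ is *clear at $t$* in $w$ iff

$$|f(w)|<t^\kappa\ \text{ for all }f\in Z_b,\qquad |f(w)|>t\ \text{ for all }f\in N_b.$$

Patience 1 is ordinary thresholding. Patience 2 demands that if effects of size $10^{-2}$ are taken seriously, then the effects dismissed be smaller than $10^{-4}$.¹ Nothing is demanded of quantities off the branch.

Let $U_b$ be the open set of worlds in which $b$ is clear at some $t\le\tau$. Order the branches linearly by putting $b<c$ iff, where they part, $b$ takes the "zero" edge. Define the method $\lambda_T$, which depends also on $\kappa$ and $\tau$, as follows. Given $E$, find the last live branch $b$ such that $E\subseteq U_b$, and output $A_b$. If there is no such branch, or if $E$ refutes $A_b$, suspend judgment by outputting $W$.

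**Proposition 1.** *If $T$ is correct, then $\lambda_T$ is a solution. If, moreover, $\mathcal Q$ is the pattern question, then $\lambda_T$ is cycle-free.*

So cycles are cheaply avoided: it suffices to disregard test results that could not all be right.² Reversals are another matter, and they are what $\kappa$ is for.

## 4 When Waiting Is Enough

Recall that a set is *semialgebraic* iff it is a Boolean combination of solution sets of polynomial inequalities, and that a function is semialgebraic iff its graph is.

**Proposition 2.** *Let $W$ be a compact semialgebraic subset of a Euclidean space, and let the quantities be continuous and semialgebraic. Then there is $\kappa_0$, depending only on $W$ and $\mathcal F$, with the following property. For every $\kappa\ge\kappa_0$, every ceiling, every question, and every algorithm $T$ correct for that question, $\lambda_T$ is reversal-optimal. If the answers are locally closed, then $\lambda_T$ is also cycle-free.*

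The question need not be natural. When it is, the algorithm ends up obeying both of KGL's principles without having been told about either. It is not that the untested rivals have been forgotten. A sufficiently clear result implies, by algebra alone, that the troublesome rivals are false.

Two things are missing. Proposition 2 does not say how large $\kappa_0$ is. And compactness is lost as soon as one deletes worlds by a background assumption such as faithfulness, which is just the sort of assumption that licenses an algorithm's shortcuts. Proposition 4 will show that the conclusion can then fail at every patience. What survives is a bound on the number of reversals.

## 5 Patience and Parameters

Let $d,D,h$ be positive integers. Say that world $w$ has *type* $(d,D,h)$ iff there is a point $\theta\in\mathbb R^d$ such that each quantity can be written

$$f(w)=p_f(\theta)/q_f(\theta),\qquad q_f(\theta)\ne0,$$

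where $p_f,q_f$ are integer polynomials of total degree at most $D$, each with coefficients whose absolute values sum to at most $2^h$. Typically, $\theta$ lists the free parameters of the theory true in $w$. The method need not know the type, and different worlds may have different types.

**Proposition 3.** *Let $T$ be correct, let $\kappa\ge2$ be an integer, and let $w$ have type $(d,D,h)$. Put*

$$R=d+\big\lfloor d\,\log_\kappa\!\big(64D\log_2 2D\big)\big\rfloor .$$

*Then $\lambda_T$ performs at most $R+\lceil\log_\kappa((h+1)(R+1))\rceil$ reversals in $w$. If $\tau\le2^{-(h+1)(R+1)}$, it performs at most $R$.*

The bound does not involve the number of quantities, the number of answers, or the design of the algorithm. When $\kappa>(64D\log_22D)^d$, we have $R=d$: one reversal per free parameter. At patience 2, the bound is still only a logarithmic factor larger.

One might suspect that the excess over $d$ is an artifact of the proof. It is not.

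**Proposition 4.** *Let $d\ge2$, and let $\kappa,D\ge2$ be powers of two. There are a natural problem with the pattern question, all of whose worlds have type $(d,D,2)$, and a correct algorithm $T$, such that for every ceiling, $\lambda_T$ performs*

$$d+\lfloor(d-1)\log_\kappa D\rfloor$$

*reversals in some world. The same problem has a solution that never reverses more than once.*

Thus, up to rounding and lower-order terms in $d$ and $D$, the worst case at small thresholds is

$$\text{reversals}\;=\;\text{parameters}\times\Big(1+\frac{\log\text{degree}}{\log\text{patience}}\Big).$$

In particular, eliminating the excess altogether really does take patience exponential in $d$, since an excess remains at $\kappa=D^{d-1}$.³

## 6 Causal Discovery

Let $W$ be the set of nonsingular Gaussian distributions on $n\ge2$ variables that are faithful to some directed acyclic graph. Let the quantities be the squared partial correlations $\rho^2_{ab\cdot S}$. The answers to the pattern question then correspond to the Markov equivalence classes of graphs, and equivalent graphs have the same number of edges. Call this the *causal problem*. The PC algorithm is correct for it (Spirtes et al. 2000, theorem 5.1), as is its order-independent variant (Colombo and Maathuis 2014).

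There are $\binom n2 2^{n-2}$ quantities, but the truth has only one relevant parameter per edge.

**Proposition 5.** *Let $T$ be correct for the causal problem. Then $\lambda_T$ is a cycle-free solution. Furthermore, for each answer $A$, if its graphs have $e$ edges, then:*

*(a) for each real $\kappa>1$ and each ceiling, $\lambda_T$ performs $O(e\log n)$ reversals in each world of $A$, with a constant depending only on $\kappa$;*

*(b) if $\kappa$ is an integer exceeding $(256\,n\log_2 8n)^{\binom n2}$ and the ceiling is sufficiently small, depending only on $n$, then $\lambda_T$ performs at most $e$ reversals in each world of $A$;*

*(c) every solution performs at least $e$ reversals in some world of $A$.*

Part (c) is the familiar forcing argument, included for comparison. It shows that (b) attains the best possible worst-case bound in every answer simultaneously, and that (a) comes within a logarithmic factor.⁴

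KGL work with non-stochastic data, but nothing here depends on that idealization. At sample size $s$, let

$$r_s=s^{-1/2}\ln s,\qquad u_s=(3r_s)^{1/\kappa}.$$

The *sample version* of $\lambda_T$ is silent until some sample size $s_0$. Thereafter it runs $T$ once at each sample size, using sample partial correlations $\hat\rho$. It answers a test with "zero" if $|\hat\rho|<2r_s$ and with "nonzero" if $|\hat\rho|>u_s+r_s$. If neither holds, it abandons the run and suspends judgment. If the run finishes, it announces the result, provided that the result is an equivalence class whose d-separation relations agree with the test results. That last check is purely graphical, and it succeeds exactly when the branch is live. No test is performed that $T$ did not request.

**Proposition 6.** *For each $\alpha>0$ there is $s_0$, depending only on $n,\kappa,\tau,\alpha$, such that the following holds for every correct $T$ and every world of the causal problem, under i.i.d. sampling. The sample version converges to the true answer almost surely. With probability at least $1-\alpha$, its entire sequence of announcements is cycle-free and satisfies the bounds of proposition 5(a) and (b), under their respective conditions on $\kappa$ and $\tau$.*

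The price is paid in data. If $\mu$ is the least absolute value of a nonzero partial correlation on the true branch, then beyond $s_0$ the truth emerges by a sample size of about $\mu^{-2\kappa}$, ignoring logarithms, as against $\mu^{-2}$ at patience 1. One would prefer to pay only a constant factor, by requiring that dismissed effects be, say, a hundred times smaller than retained ones. That would not do.

**Proposition 7.** *Let $T$ be the PC algorithm on $n\ge3$ variables, with conditioning sets of each size tried in lexicographic order. There is $\kappa>1$, depending on $n$, such that for every ceiling, $\lambda_T$ performs $2^{n-2}$ reversals in some world of the causal problem.*

The example works at arbitrarily small thresholds, where $t^\kappa$ lies below any given constant multiple of $t$. So no fixed ratio prevents exponentially many reversals. By proposition 5(a), any fixed power greater than 1 does.

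## 7 Conclusion

In algebraic problems, precision can substitute for a survey of the alternatives. In compact semialgebraic problems the substitution is complete. In Gaussian causal discovery it recovers freedom from cycles and the optimal number of reversals, for any correct algorithm. The number of free parameters, the traditional measure of a theory's complexity, turns out to bound the reversals of sufficiently patient algorithms that never count parameters.

The limits should be kept in view. In the causal problem I have bounded the *number* of reversals. I have not shown that each of them is forcible. The patience required in proposition 5(b) is far beyond practical use, and the result of practical interest is 5(a). Finally, proposition 4 shows that a logarithmic factor is unavoidable at fixed patience for polynomial quantities in general. Whether it is unavoidable for partial correlations remains open.

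## Notes

1. Tests with a third, "wait" outcome are as old as sequential analysis (Wald 1947). What matters here is the relation between the two boundaries.

2. Faltenbacher et al. (2025) propose comparing an algorithm's test results with its output graph, as a diagnostic for errors. The restriction to live branches is that comparison.

3. The qualitative principle behind proposition 3 is known from valuation theory: $d$ parameters support at most $d$ infinitely separated orders of magnitude (Abhyankar 1956). The quantitative proof below uses the pigeonhole technique of transcendence theory (Siegel 1929). The polynomials $x_i-x_{i-1}^D$ in the proof of proposition 4 are adapted from the standard example of Masser and Philippon for the effective Nullstellensatz (see Brownawell 1987).

4. Every nonsingular Gaussian distribution is Markov for a complete graph. So the proof of (a) also gives $O(n^2\log n)$ reversals for correct algorithms that test partial correlations under other background assumptions, such as FCI, which allows latent variables.

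## Proofs and Lemmas

The first lemma is one direction of KGL's lemma 3.

**Lemma 1.** *Let $(A_0,\dots,A_r)$ be a reversal sequence of answers such that*

$$A_0\cap\overline{A_1\cap\overline{\cdots\cap\overline{A_r}}}\neq\varnothing .$$

*Then every solution performs it in some world of $A_r$.*

**Proof (lemma 1).** Let $S_r=A_r$ and $S_i=A_i\cap\overline{S_{i+1}}$. Choose $w_0\in S_0$ and a locking state $E_0$ for it. Given $w_i\in S_i\cap E_i$, the open set $E_i$ meets $S_{i+1}$. Choose $w_{i+1}$ in the intersection, and a locking state $E_{i+1}\subseteq E_i$ for it. The solution outputs $A_i$ on $E_i$, and $w_r$ lies in every $E_i$. □

A *ladder* of length $r$ in $w$ is a sequence of quantities $f_1,\dots,f_r$, all nonzero in $w$, such that $|f_1(w)|<\tau^\kappa$ and $|f_{i+1}(w)|<|f_i(w)|^\kappa$ for all $i<r$.

**Lemma 2.** *No branch later than the true branch of $w$ is clear in $w$. If $b_0<\dots<b_r$ are clear in $w$ at $t_0,\dots,t_r$, then $t_0>\dots>t_r$, and there is a ladder of length $r$ in $w$.*

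**Proof (lemma 2).** A later branch declares nonzero some quantity that vanishes in $w$, so it is not clear. For the second claim, let $f_i$ be the quantity at which $b_{i-1}$ and $b_i$ part. Then $f_i\in Z_{b_{i-1}}\cap N_{b_i}$, so

$$t_i<|f_i(w)|<t_{i-1}^\kappa\le t_{i-1}.$$

Hence $|f_1(w)|<\tau^\kappa$ and $|f_{i+1}(w)|<t_i^\kappa<|f_i(w)|^\kappa$. □

**Proof (proposition 1).** The true branch $b$ of $w$ is live, and it is clear in $w$ at all sufficiently small $t$. So there is an information state $E$ with $w\in E\subseteq U_b$. By lemma 2, no state containing $w$ is included in $U_c$ for any $c>b$. So $E$ is locking.

Suppose that $\lambda_T$ performs $(A_0,\dots,A_r)$ in $w$, with $r\ge1$. No term is $W$, so $A_i=A_{b_i}$, where $b_i$ is the branch selected at $E_i$. Since $E_{i+1}\subseteq E_i\subseteq U_{b_i}$, we have $b_i\le b_{i+1}$, and the inequality is strict because the answers differ. Thus:

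$$b_0<\dots<b_r\text{ are live, and all are clear in }w.\tag{1}$$

For the pattern question, all worlds in an answer have the same true branch. So distinct live branches have distinct answers, and the sequence is not a cycle. □

**Proof (proposition 2).** We use the Łojasiewicz inequality (Bochnak et al. 1998, corollary 2.6.7): if $g,g'$ are continuous semialgebraic functions on a compact semialgebraic set, and $g'$ vanishes wherever $g$ does, then $|g'|^M\le c|g|$ for some positive constants $M,c$. Closures in this proof are Euclidean. Since information states are Euclidean-open in $W$, these closures are included in the closures that figure in lemma 1.

A *profile* is a sequence of pairs $(Z_i,N_i)_{i=0}^r$ of subsets of $\mathcal F$, with $r\le|\mathcal F|$. Cells and clarity are defined for pairs just as for branches. Call a profile *$\kappa$-attainable* iff, in some world, its pairs are clear with patience $\kappa$ at thresholds $\frac12\ge t_0>\dots>t_r$. There are finitely many profiles, and attainability is preserved when $\kappa$ decreases. So there is $\kappa_0$ such that each $\kappa_0$-attainable profile is $\kappa$-attainable for all $\kappa$.

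Fix such a profile, with cells $C_0,\dots,C_r$. For each positive integer $j$, let $w_j$ and $t_{j,0}>\dots>t_{j,r}$ witness $j$-attainability. Call a real sequence $(a_j)$ *$i$-negligible* iff $a_j=o(t_{j,i}^M)$ as $j\to\infty$, for every $M\ge0$. The sequence $t_{j,i}^{\,j}$ is $i$-negligible, since $t_{j,i}\le\frac12$. Negligibility is preserved by sums, constant multiples, and positive powers of absolute values. Also, $(i+1)$-negligible sequences are $i$-negligible.

Let $K_{r+1}=W$ and $K_i=\overline{C_i\cap K_{i+1}}$. These sets are compact and semialgebraic. We show by downward induction that $K_i\ne\varnothing$ and that $\operatorname{dist}(w_j,K_i)$ is $i$-negligible. Put

$$g(w)=\operatorname{dist}(w,K_{i+1})+\sum_{f\in Z_i}|f(w)|.$$

By clarity and the induction hypothesis (trivial when $i=r$), $g(w_j)$ is $i$-negligible. In particular, it tends to zero, so by compactness the zero set $Y$ of $g$ is nonempty. Let $v_j$ be a point of $Y$ nearest to $w_j$. The Łojasiewicz inequality, applied to $g$ and $\operatorname{dist}(\cdot,Y)$, shows that $\|v_j-w_j\|$ is $i$-negligible. Applied on $W\times W$ to $\|v-w\|$ and $f(v)-f(w)$, it shows that $f(v_j)-f(w_j)$ is $i$-negligible, for each quantity $f$. But $|f(w_j)|>t_{j,i}$ for $f\in N_i$. So, for large $j$, no member of $N_i$ vanishes at $v_j$, and $v_j\in C_i\cap K_{i+1}$. That completes the induction.

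Now let $\kappa\ge\kappa_0$, and let $\lambda_T$ perform $(A_0,\dots,A_r)$. We may assume $r\ge1$. The quantities in a ladder are distinct, so by (1) and lemma 2 the branches $b_i$ form a $\kappa_0$-attainable profile. Since $C_{b_i}\subseteq A_i$ and $K_0\ne\varnothing$, the hypothesis of lemma 1 holds. So the sequence is forcible.

Finally, suppose that $A_r=A_0$. The hypothesis of lemma 1 then implies that $A_0$ meets the closure of $\overline{A_0}\setminus A_0$, in the information topology. That is impossible if $A_0$ is locally closed, for then $\overline{A_0}\setminus A_0$ is closed. □

**Lemma 3.** *Let $w$ have type $(d,D,h)$, let $\kappa\ge2$ and $m\ge1$ be integers, and let $H=2^{(h+1)m\kappa}$. Suppose that $y_1,\dots,y_m$ are nonzero values of quantities in $w$, with $|y_1|\le1/H$ and $|y_{i+1}|\le|y_i|^\kappa$. Then*

$$\kappa^m\le2\binom{m\kappa D+d}{d}.$$

**Proof (lemma 3).** Consider the $\kappa^m$ products $y^a=\prod_iy_i^{a_i}$, for $a\in\{0,\dots,\kappa-1\}^m$, listed in increasing order of $\sum_ia_i\kappa^{i-1}$. Suppose that $a$ precedes $a'$, and let $i$ be the greatest index at which they differ. Then $a'_i>a_i$. Since $|y_j|^{\kappa-1}\ge|y_{j+1}|/|y_j|$, we have

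$$\frac{|y^{a'}|}{|y^a|}\le\frac{|y_i|}{\prod_{j<i}|y_j|^{\kappa-1}}\le|y_1|\le\frac1H .$$

It follows that the $H^{\kappa^m}$ sums $\sum_ac_ay^a$, with $c_a\in\{0,\dots,H-1\}$, are all different. For in the difference of two of them, the first nonzero term has absolute value at least $|y^a|$, whereas the finitely many later terms total less than $(H-1)|y^a|\sum_{k\ge1}H^{-k}=|y^a|$.

Write $y_i=p_i(\theta)/q_i(\theta)$, and multiply each sum by the nonzero number $\prod_iq_i(\theta)^{\kappa-1}$. The results are the values at $\theta$ of the integer polynomials

$$\sum_ac_a\prod_ip_i^{a_i}q_i^{\kappa-1-a_i},$$

which are, therefore, all different.

Each of these polynomials has degree at most $m\kappa D$, so it is determined by $M=\binom{m\kappa D+d}{d}$ coefficients. The sum of the absolute values of the coefficients is submultiplicative, and $\kappa\le2^{\kappa-1}$. So each coefficient has absolute value at most

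$$(H-1)\,\kappa^m\,2^{hm(\kappa-1)}\le(H-1)\,2^{(h+1)m(\kappa-1)}\le(H-1)H/2 .$$

Hence each coefficient takes one of at most $H^2$ values, and $H^{\kappa^m}\le H^{2M}$. □

**Proof (proposition 3).** By (1) and lemma 2, it suffices to prove the bounds for the length $r$ of a ladder in $w$. Let $L=\log_22D$, $B=64DL$, and $m=R+1$. Then $\kappa^m>(\kappa B)^d$. Also $L\ge1$ and $\log_2B\le5+2L$, so

$$\frac md+\frac12\le\frac52+\log_2B\le\frac{19}{2}L .$$

Using $\binom xd\le(3x/d)^d$ and $\kappa D\ge2$, we obtain

$$2\binom{m\kappa D+d}{d}\le\Big(6\kappa D\Big(\frac md+\frac12\Big)\Big)^d\le(57\kappa DL)^d<\kappa^m .$$

So no sequence of $m$ values satisfies the hypotheses of lemma 3.

If $\tau\le2^{-(h+1)m}$, then the first member of a ladder has absolute value less than $\tau^\kappa\le1/H$. Hence $r<m$, which is to say $r\le R$.

For an arbitrary ceiling, let $k=\lceil\log_\kappa((h+1)m)\rceil$. If $r>k$, then $|f_{k+1}(w)|<2^{-\kappa^{k+1}}\le1/H$. So the same argument, applied to the part of the ladder beginning at $f_{k+1}$, gives $r-k\le R$. □

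The two lower bounds share a final step.

**Lemma 4.** *Let $w_1,\dots,w_{r+1}$ have true branches $b_1<\dots<b_{r+1}$, with distinct answers. Suppose that for each $j$ there is $t_j\le\tau$ such that, in each of $w_j,\dots,w_{r+1}$, we have $f>t_j$ for all $f\in N_{b_j}$ and $|f|<t_j^\kappa$ for all $f\in Z_{b_j}$. Then $\lambda_T$ performs $r$ reversals in $w_{r+1}$.*

**Proof (lemma 4).** Tighten the bounds for $b_j$ slightly, so that they are rational and still hold in $w_j,\dots,w_{r+1}$. They define an information state $V_j\subseteq U_{b_j}$. Let $E_j=V_1\cap\dots\cap V_j$. These states are nested, and $E_j$ contains $w_j$ and $w_{r+1}$. By lemma 2, no branch later than $b_j$ is clear in $w_j$. So $\lambda_T(E_j)=A_{b_j}$. □

**Proof (proposition 4).** Use coordinates $x_1,\dots,x_{d-1},z$ on $\mathbb R^d$. Let $k=\lfloor(d-1)\log_\kappa D\rfloor$ and $r=d+k$. For $0\le j\le k$, the number $\kappa^j$ is a power of two not exceeding $D^{d-1}$. So $\kappa^j=cD^{i-1}$, for some integers $1\le i\le d-1$ and $1\le c\le D$. Set $g_{j+1}=2x_i^c$. Continue the list with the $d-2$ polynomials $x_i-x_{i-1}^D$, for $i=2,\dots,d-1$, and end it with $g_r=0$.

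The quantities are $f_j=g_j+z$, for $1\le j\le r$. Let $W$ consist of the points at which at most one quantity vanishes. Each world has type $(d,D,2)$. The answers to the pattern question are the closed sets $\{f_j=0\}\cap W$, together with the dense open set on which nothing vanishes. So the problem is natural. Let $T$ test $f_1,f_2,\dots$ in turn, stopping at the first zero. It is correct.

Choose $\varepsilon>0$ with $2\varepsilon<\tau^\kappa$. For $\zeta>0$, let $w$ be the point with

$$x_1=\varepsilon,\qquad x_i=x_{i-1}^D+\zeta^{(2\kappa)^i}\quad(2\le i<d),\qquad z=\zeta^{(2\kappa)^d},$$

and let $y_j=f_j(w)>0$. As $\zeta\to0$, we have $y_{j+1}\to2\varepsilon^{\kappa^j}$ for $0\le j\le k$, and the remaining values are asymptotic to $\zeta^{(2\kappa)^2},\dots,\zeta^{(2\kappa)^d}$. Since $2<(8/5)^\kappa$, for small $\zeta$ we have

$$y_1<\tau^\kappa\le\tfrac14,\qquad y_{j+1}<\big(\tfrac45y_j\big)^\kappa<\tfrac15y_j .$$

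Put $y_{r+1}=0$. Let $w_l$ result from $w$ by subtracting $y_l$ from $z$, so that $f_i(w_l)=y_i-y_l$. Then $w_l\in W$. For $l\le r$ only $f_l$ vanishes there, and nothing vanishes in $w_{r+1}=w$. Take $t_1=\tau$, and $t_j=\frac45y_{j-1}$ for $j>1$. For $i<j\le l$ we have $f_i(w_l)\ge y_{j-1}-y_j>t_j$. For $j\le l$ and $j\le r$ we have $0\le f_j(w_l)\le y_j<t_j^\kappa$. So lemma 4 yields $r$ reversals.

For the last claim, let $T'$ test every quantity. A live branch of $T'$ that declares $f_j$ zero is clear only where $|f_j|$ is strictly the least of the absolute values. So at most two live branches are clear in any world, and $\lambda_{T'}$ reverses at most once. □

**Proof (proposition 5).** Proposition 1 gives convergence and freedom from cycles. If $e=0$, then every quantity vanishes, so there is no nonempty ladder and no reversal. Let $e\ge1$.

Partial correlations are unaffected by centering and rescaling the variables. So we may assume that the true distribution is given by $X=\Theta X+\xi$, where the errors are independent standard normal and the nonzero entries of $\Theta$ are the $e$ edge coefficients. The inverse covariance matrix is $J=(I-\Theta)^{\mathsf T}(I-\Theta)$. Each of its entries is a sum of at most $n$ signed monomials of degree at most 2 in the edge coefficients. If $V$ is the set of variables outside $S\cup\{a,b\}$, then taking the Schur complement with respect to $V$ gives

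$$\rho^2_{ab\cdot S}=\frac{(\det J_{aV,\,bV})^2}{\det J_{aV,\,aV}\;\det J_{bV,\,bV}} .$$

Each determinant has degree at most $2n$, and the absolute values of its coefficients sum to at most $n!\,n^n\le n^{2n}$. So the world has type $(e,4n,h)$, with $h=\lceil4n\log_2n\rceil$.

(a) By the proof of proposition 3, ladders for patience 2 have length $O(e\log n)$. For arbitrary $\kappa>1$, let $q=\lceil1/\log_2\kappa\rceil$. Since $\kappa^q\ge2$, the members $f_q,f_{2q},\dots$ of a ladder for patience $\kappa$ form a ladder for patience 2. So ladders for patience $\kappa$ have length $O(qe\log n)$. Apply (1) and lemma 2.

(b) Since $e\le\binom n2$, the condition on $\kappa$ makes $R=e$ in proposition 3. Any $\tau\le2^{-(h+1)(\binom n2+1)}$ suffices.

(c) Delete edges one at a time from a graph for $A$, to obtain graphs $G_0\subset\dots\subset G_e$ with answers $A_0,\dots,A_e=A$. Each distribution in $A_i$ is Markov for $G_{i+1}$. The faithful distributions are dense among the Gaussian distributions Markov for a graph (Spirtes et al. 2000, theorem 3.2). So $A_i\subseteq\overline{A_{i+1}}$, and lemma 1 applies. □

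**Proof (proposition 6).** Let $\Sigma$ be the true covariance matrix and $\hat\Sigma_s$ the sample covariance matrix. Let $\eta_s$ be the operator norm of $\Sigma^{-1/2}\hat\Sigma_s\Sigma^{-1/2}-I$. The joint law of the sequence $(\eta_s)$ is the same in every world. By the law of the iterated logarithm, almost surely $2\eta_s\le r_s$ for all large $s$. Choose $s_0$ so that the event $\Omega$ that this holds for all $s\ge s_0$ has probability at least $1-\alpha$. Choose it also so large that $r_s$ is decreasing and $u_s^2\le\tau$ for $s\ge s_0$.

The inequalities $(1-\eta_s)\Sigma\preceq\hat\Sigma_s\preceq(1+\eta_s)\Sigma$ pass to principal submatrices and to Schur complements. So they hold for the $2\times2$ conditional covariance matrix of $a,b$ given $S$. Normalize the true conditional variances to 1. Each entry of the sample matrix is then within $\eta_s$ of the true entry. Its off-diagonal entry is thus within $\eta_s$ of $\rho$. It is also $\hat\rho$ times a factor within $\eta_s$ of 1. So $|\hat\rho-\rho|\le2\eta_s$ whenever $\eta_s<1$, for all partial correlations at once.

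On $\Omega$, therefore, the answer "zero" implies $|\rho|<3r_s=u_s^\kappa$, and the answer "nonzero" implies $|\rho|>u_s$. So a branch announced at $s$ is live and is clear at $u_s^2$ in the true world. These thresholds decrease, so by lemma 2 the announced branches never decrease. Thus (1) holds for every reversal sequence announced. Freedom from cycles and the upper bounds were derived from (1) alone.

Finally, $u_s\to0$, and almost surely $|\hat\rho-\rho|\le r_s$ from some point on. So almost surely every test is eventually answered correctly, and the true answer is announced. □

**Proof (proposition 7).** Name the variables $X,Y,U_1,\dots,U_m$, with $m=n-2$. List the subsets of $\{1,\dots,m\}$ as $S_1,\dots,S_r$, with $r=2^m$, first by size and then lexicographically. Put $v_i=2^m-2^{m-i}$ and $v(S)=\sum_{i\in S}v_i$. Then $v(S_j)$ is strictly increasing in $j$. All asymptotic statements below are for $\delta\to0^+$.

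*An auxiliary distribution.* Let $(V_0,\dots,V_{m+1})$ be Gaussian with inverse covariance $I-\delta P$, where $P$ is the adjacency matrix of a path. Let $U_i=V_i+\delta^{v_i}\xi_i$, with independent standard normal $\xi_i$. Conditioning on $U_S$ adds $\delta^{-2v_i}$ to the $i$th diagonal entry of the inverse covariance, for each $i\in S$. The corner entry of the inverse of the resulting tridiagonal matrix is $\delta^{m+1}$ divided by its determinant. Hence

$$\gamma_j:=\operatorname{cov}(V_0,V_{m+1}\mid U_{S_j})\sim\delta^{\,m+1+2v(S_j)}.\tag{2}$$

The covariance matrix $M$ of $(V_0,V_{m+1},U_1,\dots,U_m)$ has entries rational in $\delta$ and tends to the identity. Let $C$ be a symmetric matrix with no vanishing minor, such as the Hilbert matrix. Each minor of $M+xC$ is a nonzero polynomial in $x$ over $\mathbb R(\delta)$. So, for all large integers $K$, no minor of $M+\delta^KC$ vanishes identically. Replace $M$ by this matrix, with $K$ so large that (2) still holds, and redefine $\gamma_j$ accordingly. Every conditional covariance under $M$ is now a nonzero rational function of $\delta$. So there is an integer $c\ge1$ such that all of them exceed $\delta^c$ in absolute value, for small $\delta$.

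*The worlds.* Let $\varepsilon=\delta^{c+1}$ and $\gamma_{r+1}=0$. For $1\le l\le r+1$, define $w_l$ as follows. The $U_i$ have the covariances given by $M$. The variables $X,Y$ have variance 1, and

$$\operatorname{cov}(X,U_i)=\varepsilon\operatorname{cov}(V_0,U_i),\qquad\operatorname{cov}(Y,U_i)=\varepsilon\operatorname{cov}(V_{m+1},U_i),$$

$$\operatorname{cov}(X,Y)=\varepsilon^2\big(\operatorname{cov}(V_0,V_{m+1})-\gamma_l\big).$$

This matrix tends to the identity. So it is positive definite for small $\delta$, and all conditional variances tend to 1. By the Schur complement formula, in $w_l$:

- the covariance of $U_i,U_k$, given $U_S$ and any subset of $\{X,Y\}$, is $\operatorname{cov}(U_i,U_k\mid U_S)+O(\varepsilon^2)$;
- the covariance of $X,U_i$, given $U_S$ and possibly $Y$, is $\varepsilon\operatorname{cov}(V_0,U_i\mid U_S)+O(\varepsilon^3)$, and symmetrically for $Y,U_i$;
- the covariance of $X,Y$, given $U_{S_j}$, is exactly $\varepsilon^2(\gamma_j-\gamma_l)$.

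So every quantity for a pair other than $X,Y$ is at least a positive constant times $\delta^{4c+2}$. Write $f_j$ for the squared partial correlation of $X,Y$ given $U_{S_j}$, and let

$$a_j=4c+4+2(m+1)+4v(S_j).$$

Then $f_j(w_l)\sim\delta^{a_j}$ for $j<l$, while $f_l(w_l)=0$ and $f_j(w_l)\ne0$ for $j>l$.

It follows that $w_{r+1}$ is faithful to a complete graph. For $l\le r$, the world $w_l$ is faithful to the graph that lacks only the edge between $X$ and $Y$, and in which the members of $U_{S_l}$ precede $X,Y$ and the other variables follow them. So all these distributions are worlds of the causal problem, and their answers are distinct.

*The reversals.* On the true branch $b_j$ of $w_j$, PC deletes no edge except, for $j\le r$, the edge between $X$ and $Y$. For that pair it tries $S_1,\dots,S_j$ in order, and stops. Hence $b_1<\dots<b_{r+1}$. Also $Z_{b_j}=\{f_j\}$ for $j\le r$, and $Z_{b_{r+1}}=\varnothing$. The set $N_{b_j}$ consists of $f_1,\dots,f_{j-1}$ and quantities for other pairs.

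Choose $\kappa>1$ such that $\kappa(a_j-1)<a_j$ for all $j\le r$. The choice depends only on $n$. Put $t_j=\delta^{a_j-1}$ for $j\le r$, and $t_{r+1}=\delta^{a_r+1}$. Successive $a_j$ differ by at least 4, and $a_1-1>4c+2$. So, for any ceiling, the hypotheses of lemma 4 hold when $\delta$ is small enough. Thus $\lambda_T$ performs $2^{n-2}$ reversals in $w_{r+1}$. □
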